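# A short proof of a geometric ergodicity theorem for random walk Metropolis in generalised linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Møller and Waagepetersen (2001) proved that the Gaussian random walk Metropolis algorithm is geometrically ergodic for conditional simulation of the Gaussian random effects in a generalised linear mixed model with fixed parameters. They assumed two conditions on the link function and a rank condition. We give a short proof which uses only one of the link conditions, and which takes from Markov chain theory only the standard drift criterion. The remaining condition may be replaced by boundedness of the likelihood of each observation, which holds for all discrete data and almost all continuous data. Under either condition we also obtain a short proof of geometric ergodicity for the truncated Langevin-Hastings algorithm with proposal variance less than 2.

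**Keywords:** conditional simulation; drift condition; generalised linear mixed model; geometric ergodicity; Langevin-Hastings algorithm; random walk Metropolis algorithm.

**MSC2020:** 65C05, 65C40, 60J22, 62J12

## 1 Introduction

In a generalised linear mixed model (GLMM), non-Gaussian observations are made dependent through unobserved random effects (Breslow and Clayton, 1993; Diggle *et al.*, 1998). Prediction and likelihood inference require the conditional distribution of these effects given the data, and this is usually explored by Markov chain Monte Carlo. Geometric ergodicity of the chain is the usual route to central limit theorems for the resulting estimates.

This paper gives a simpler proof of Theorem 1 in Christensen, Møller and Waagepetersen (2001), henceforth CMW. That theorem concerns Gaussian random effects and fixed model parameters. It establishes geometric ergodicity of the random walk Metropolis algorithm under a first-order and a second-order tail condition on the link function, provided the random effects have an invertible covariance matrix. We obtain the same conclusion, with the same drift function and for every proposal variance, from the first-order condition alone.

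The proof in CMW has two layers. Theorem 4.1 in Jarner and Hansen (2000) reduces the problem, for super-exponential densities, to a lower bound on the probability of the acceptance region. CMW then fit a cone inside that region, using eigenvalue estimates to show that the gradient of the log density cannot turn quickly. We use neither layer. We sort the states into finitely many cells according to the signs of their coordinates and of the random effects. Far from the origin, a fixed step in a direction belonging to the cell of the current state lowers the log density by an arbitrarily large amount. The drift condition follows from this single fact by dominated convergence.

Several ingredients are borrowed. The drift function, and the division of the drift into two terms, go back to Roberts and Tweedie (1996) and Jarner and Hansen (2000). Fort *et al.* (2003) use density ratios along sign-matched coordinate directions to study single-site updating. Our use of two conditionally independent proposals is the familiar Cauchy-Schwarz decoupling argument, see e.g. Costello *et al.* (2006).

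Among later results, Bhattacharya and Jones (2023) refine the cone argument of Jarner and Hansen and apply it to log-concave targets such as Poisson regression posteriors. Power (2026) bounds the acceptance rate for suitably small proposal variances when the Hessian of the log density is controlled by its gradient. Kim and Rao (2026) exploit quasiconvexity for the preconditioned Crank-Nicolson algorithm. The targets considered below need not be log-concave, and we place no bound on their second derivatives.

The model and the algorithms are recalled in Section 2. Section 3 contains the proof, followed by a similar treatment of the truncated Langevin-Hastings algorithm. Section 4 discusses the scope of the argument.

## 2 Background

### 2.1 The model

The random effects are $S_i=Q_i\cdot\Gamma$, $i=1,\ldots,n$, where $\Gamma$ is standard normal in $\mathbb R^d$ and $Q_1,\ldots,Q_n$ are the rows of an arbitrary $n\times d$ matrix $Q$. Given $\Gamma$, the observations $Y_i$ are independent with exponential family densities

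$$f(z;\mu)=\exp\big(zg_c(\mu)+b(z)-a(g_c(\mu))\big),\quad z\in\Omega\subseteq\mathbb R, \tag{1}$$

with respect to counting or Lebesgue measure. Here $\mu\in\,]m_1;m_2[$ is the mean, $a$ is convex, the canonical link $g_c$ is smooth and increasing, and $a'(g_c(\mu))=\mu$. The conditional mean of $Y_i$ is $g^{-1}(S_i+d_i^{\mathrm T}\beta)$. The link $g$ is a strictly increasing, twice differentiable map of $]m_1;m_2[$ onto $\mathbb R$, and the covariates $d_i$ and the parameter $\beta$ are fixed.

For data $y\in\Omega^n$, define the continuous functions

$$\ell_i(s)=\log f\big(y_i;g^{-1}(s+d_i^{\mathrm T}\beta)\big),\quad s\in\mathbb R.$$

The conditional density of $\Gamma$ is then $f(\gamma|y)\propto\exp(-U(\gamma))$, where

$$U(\gamma)=\frac12\|\gamma\|^2-\sum_{i=1}^n\ell_i(Q_i\cdot\gamma). \tag{2}$$

Terms with $Q_i=0$ are constant and can be dropped, so we take all $Q_i\neq0$. With $\mu=g^{-1}(s+d_i^{\mathrm T}\beta)$, we have

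$$\ell_i'(s)=(y_i-\mu)\frac{g_c'(\mu)}{g'(\mu)}\quad\text{wherever } g'(\mu)>0. \tag{3}$$

### 2.2 The algorithms

Throughout, $Z\sim N(0,hI)$ with $h>0$. From the state $\gamma$, both algorithms propose $\gamma'=\xi(\gamma)+Z$ and accept it with probability

$$\alpha(\gamma,\gamma')=1\wedge\frac{f(\gamma'|y)\,q(\gamma',\gamma)}{f(\gamma|y)\,q(\gamma,\gamma')}, \tag{4}$$

where $q(\gamma,\cdot)$ is the density of $N(\xi(\gamma),hI)$. The *random walk Metropolis* algorithm has $\xi(\gamma)=\gamma$. The *truncated Langevin-Hastings* algorithm has

$$\xi(\gamma)=(1-h/2)\gamma+(h/2)Q^{\mathrm T}R(\gamma), \tag{5}$$

where $R:\mathbb R^d\to\mathbb R^n$ is bounded and measurable. In either case $P$ denotes the transition kernel, which leaves $f(\cdot|y)$ invariant, and $PV(\gamma)=\int V(\gamma')P(\gamma,d\gamma')$.

## 3 Geometric ergodicity

As in CMW, we call the algorithm geometrically ergodic with function $V$ if there are $r<\infty$ and $0<\rho<1$ such that, for every $\gamma$,

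$$\sup_{|\chi|\le V}\big|P^m\chi(\gamma)-\mathrm E[\chi(\Gamma)|y]\big|\le V(\gamma)r\rho^m,\quad m=1,2,\ldots \tag{6}$$

The only result on Markov chains that we quote is the drift criterion (Meyn and Tweedie, 1993, Theorems 15.0.1 and 16.0.1). It states that (6) holds if $P$ is irreducible and aperiodic, $1\le V<\infty$, and $PV\le\lambda V+c1_B$ for some $\lambda<1$, some $c<\infty$ and some small set $B$.

For both algorithms, the density $q(\gamma,\gamma')\alpha(\gamma,\gamma')$ of accepted moves is bounded away from zero when $\gamma$ and $\gamma'$ range over any given ball. Hence $P$ is irreducible and aperiodic, and balls are small. Since (6) is unaffected by rescaling $V$, it therefore holds for any continuous $V$ with

$$\inf V>0,\qquad \sup\frac{PV}{V}<\infty,\qquad \limsup_{\|\gamma\|\to\infty}\frac{PV(\gamma)}{V(\gamma)}<1. \tag{7}$$

We consider two alternative conditions on an observation $y_i$:

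$$\limsup_{\mu\to m_1,m_2}\frac{y_i-\mu}{g(\mu)}\,\frac{g_c'(\mu)}{g'(\mu)}\le0, \tag{A}$$

$$\sup_{m_1<\mu<m_2}f(y_i;\mu)<\infty. \tag{B}$$

Condition (A), which presupposes that $g'>0$ near $m_1$ and $m_2$, is condition (15) in CMW. Condition (B) is an extension, and a reader interested only in their theorem may ignore it. Both conditions are used only through the following inequality.

**Lemma 1.** *Suppose that $y_i$ satisfies (A) or (B). For every $\epsilon>0$ there is a constant $c_\epsilon$ such that*

$$\ell_i(t)-\ell_i(s)\le\epsilon(t^2-s^2)+c_\epsilon\quad\textit{whenever $s$ lies between $0$ and $t$.} \tag{8}$$

*Proof.* Assume (A). Since $g(\mu)/s\to1$ as $|s|\to\infty$, (3) gives $\limsup_{|s|\to\infty}\ell_i'(s)/s\le0$. So for some $s_0>0$, the function $\ell_i(s)-\epsilon s^2$ increases on $]-\infty;-s_0]$ and decreases on $[s_0;\infty[$. Take $c_\epsilon$ to be its oscillation on $[-s_0;s_0]$.

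Assume (B). By (1), $\ell_i$ is a concave function of the canonical parameter, which increases with $s$. Hence $\ell_i(s)\ge\ell_i(0)\wedge\ell_i(t)$, and we can take $c_\epsilon=\sup\ell_i-\ell_i(0)$. □

Suppose that every observation satisfies (A) or (B). Taking $s=0$ and $\epsilon$ small in (8) gives $U(\gamma)\ge\|\gamma\|^2/4-\text{const}$. Thus $f(\cdot|y)$ is a well-defined and bounded density.

### 3.1 The random walk Metropolis algorithm

**Theorem 1.** *Assume that each $y_i$, $i=1,\ldots,n$, satisfies (A) or (B). Then, for every $Q$ and every $h>0$, the Gaussian random walk Metropolis algorithm is geometrically ergodic with $V(\gamma)=f(\gamma|y)^{-1/2}$.*

*Proof.* A *cell* is a nonempty subset of $\mathbb R^d$ obtained by prescribing a strict sign for each of the linear forms

$$\gamma_1,\ldots,\gamma_d,\quad Q_1\cdot\gamma,\ldots,Q_n\cdot\gamma.$$

The cells are open cones, there are finitely many of them, and their closures cover $\mathbb R^d$. Fix a cell $C$. Until the last paragraph of the proof, all limits are taken as $\|\gamma\|\to\infty$ with $\gamma$ in the closure of $C$.

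We first show that

$$U(\gamma+z+w)-U(\gamma+z)\to\infty\quad\text{for each fixed } z\in\mathbb R^d \text{ and } w\in C. \tag{9}$$

The quadratic term in (2) contributes $w\cdot\gamma+O(1)$ to this difference. As $w_j\gamma_j\ge0$ for every $j$,

$$w\cdot\gamma=\sum_{j=1}^d|w_j||\gamma_j|\ge\|\gamma\|\min_j|w_j|,\quad\text{where }\min_j|w_j|>0.$$

For the $i$th likelihood term, put $s=Q_i\cdot(\gamma+z)$ and $v=Q_i\cdot w$. Suppose that $v>0$, the case $v<0$ being symmetric. Then $Q_i\cdot\gamma\ge0$, so $s\ge Q_i\cdot z$. If $s<0$, then $s$ lies in a fixed bounded interval, on which $\ell_i(s+v)-\ell_i(s)$ is bounded by continuity. If $s\ge0$, then (8) bounds this increment above by $\epsilon v(2s+v)+c_\epsilon$. In either case,

$$\ell_i(s+v)-\ell_i(s)\le2\epsilon|v|\,\|Q_i\|\,\|\gamma\|+O(1).$$

For small $\epsilon$ the quadratic term outweighs the sum of these bounds, and (9) follows.

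Now write $\Delta(z)=U(\gamma+z)-U(\gamma)$. The proposal $\gamma+Z$ is accepted with probability $1\wedge e^{-\Delta(Z)}$, and $V$ is then multiplied by $e^{\Delta(Z)/2}$. The product of these two quantities is $e^{-|\Delta(Z)|/2}$. A rejection leaves $V$ unchanged and requires $\Delta(Z)>0$. Therefore

$$\frac{PV(\gamma)}{V(\gamma)}\le\Pr(\Delta(Z)>0)+\mathrm E\,e^{-|\Delta(Z)|/2}. \tag{10}$$

We claim that (I) the first term has upper limit at most $1-\Pr(-Z\in C)$, and (II) the second term tends to zero.

*Re (I).* On the event $\{-Z\in C\}$, apply (9) with $z=Z$ and $w=-Z$. This gives $\Delta(Z)\to-\infty$, so $\Pr(\Delta(Z)>0,\,-Z\in C)\to0$ by dominated convergence.

*Re (II).* Choose a unit vector $u\in C$ and write $Z=X+Tu$, where $T=u\cdot Z\sim N(0,h)$ is independent of $X$. Let $Z'=X+T'u$, where $T'\sim N(0,h)$ is independent of $Z$. Given $X$, the vectors $Z$ and $Z'$ are independent and identically distributed. By the Cauchy-Schwarz and triangle inequalities,

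$$\Big(\mathrm E\,e^{-|\Delta(Z)|/2}\Big)^2\le\mathrm E\Big[\mathrm E\big(e^{-|\Delta(Z)|/2}\,\big|\,X\big)^2\Big]=\mathrm E\,e^{-(|\Delta(Z)|+|\Delta(Z')|)/2}\le\mathrm E\,e^{-|\Delta(Z)-\Delta(Z')|/2}.$$

Almost surely $T\ne T'$, so either $Z-Z'$ or $Z'-Z$ belongs to $C$. Thus $|\Delta(Z)-\Delta(Z')|\to\infty$ by (9), and (II) follows by dominated convergence.

Each cell is open and nonempty, so $\Pr(-Z\in C)>0$. Combining the finitely many cells, we obtain

$$\limsup_{\|\gamma\|\to\infty}\frac{PV(\gamma)}{V(\gamma)}\le1-\min_C\Pr(-Z\in C)<1. \tag{11}$$

Moreover, $PV\le2V$ by (10), and $\inf V>0$ because $f(\cdot|y)$ is bounded. Hence (7) holds. □

**Remark 1:** Theorem 1 contains Theorem 1 in CMW, which assumes (A) for all $i$ together with two further hypotheses. The first, their condition (14), says that $\limsup_{|s|\to\infty}|\ell_i''(s)/\ell_i'(s)|<\infty$. It fails for binary data with the probit link, where the ratio is asymptotic to $|s|$ in one tail. The second is invertibility of $QQ^{\mathrm T}$, which fails whenever $d<n$.

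**Remark 2:** For counting measure we have $f(y_i;\mu)\le1$, so (B) always holds. For Lebesgue measure it holds for almost every $y_i$, by Lemma 2 in Appendix A. Thus, in every model of Section 2.1, Theorem 1 applies to almost all data. It applies to all data in the Poisson, binomial and exponential ($\Omega=\,]0;\infty[$) cases, whatever the link.

### 3.2 The truncated Langevin-Hastings algorithm

Lemma 1 also gives a direct proof of the second theorem in CMW, under the assumption on the data used above (see Remark 3). The plan of showing that proposals from distant states are accepted is that of CMW and Møller *et al.* (1998).

**Theorem 2.** *Assume that each $y_i$ satisfies (A) or (B), that $0<h<2$, and that $R$ is bounded and measurable. Then, for every $\tau>0$, the truncated Langevin-Hastings algorithm is geometrically ergodic with $V(\gamma)=\exp(\tau\|\gamma\|)$.*

*Proof.* Put $\kappa=1-h/2\in\,]0;1[$ and $\gamma'=\xi(\gamma)+Z$. By (5), $\|\gamma'\|\le\kappa\|\gamma\|+c+\|Z\|$ for a constant $c$, so

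$$\frac{PV(\gamma)}{V(\gamma)}\le\mathrm E[1-\alpha(\gamma,\gamma')]+e^{-\tau h\|\gamma\|/2}\,\mathrm E\,e^{\tau(c+\|Z\|)}. \tag{12}$$

The right hand side is bounded, and its last term vanishes as $\|\gamma\|\to\infty$. By dominated convergence, (7) follows if $\alpha(\gamma,\gamma')\to1$ for each fixed value of $Z$.

For fixed $Z$ we have $\gamma'=\kappa\gamma+O(1)$ and $\gamma-\xi(\gamma')=(1-\kappa^2)\gamma+O(1)$. The logarithm of the ratio in (4) is therefore

$$\left(\frac{1-\kappa^2}{2}-\frac{(1-\kappa^2)^2}{2h}\right)\|\gamma\|^2+O(\|\gamma\|)-\sum_{i=1}^n\big(\ell_i(Q_i\cdot\gamma)-\ell_i(Q_i\cdot\gamma')\big). \tag{13}$$

Since $1-\kappa^2=h-h^2/4$, the coefficient of $\|\gamma\|^2$ equals $h(1-\kappa^2)/8>0$.

Put $t=Q_i\cdot\gamma$ and $s=Q_i\cdot\gamma'=\kappa t+O(1)$. If $|t|$ exceeds a suitable constant, then $s$ lies between $0$ and $t$. Otherwise both $s$ and $t$ are bounded. By (8) and continuity, the $i$th summand in (13) is thus at most $\epsilon\|Q_i\|^2\|\gamma\|^2+O(1)$. Taking $\epsilon$ small shows that (13) tends to infinity. □

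**Remark 3:** CMW state their Theorem 2 with no condition on the data. Their proof, however, uses the positivity assumption of Lemma 2 below, which implies (B).

Some such condition is needed if endpoints of a continuous support are admitted as observations. Take the exponential density $f(z;\mu)=\mu^{-1}e^{-z/\mu}$ with $y_1=0$, $n=d=1$, $Q=1$ and $\beta=0$. Then $\ell_1=-\log g^{-1}$, and the link can be chosen so that $\ell_1(s)=s^2/2-2\log|s|$ for $s\le-2$. This gives $f(\gamma|y)\propto\gamma^{-2}$ for $\gamma\le-2$. For $V(\gamma)=e^{\tau|\gamma|}$ we then have $\mathrm E[V(\Gamma)|y]=\infty$, whereas $PV$ is finite by (12). So (6) fails.

## 4 Discussion

The likelihood term of a GLMM can have a very large gradient, whose direction is hard to control. The proof of Theorem 1 avoids this problem because it bounds the likelihood increments from one side only. A step against the signs of the current cell moves the large random effects towards zero. The likelihood may gain any amount from such a step, but it can lose only $o(\|\gamma\|)$ on the log scale, while the Gaussian term gains a multiple of $\|\gamma\|$. The exponential family form enters only through continuity and Lemma 1, so both theorems hold for any continuous functions $\ell_i$ satisfying (8).

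The bound (11) depends only on $Q$, and not on $h$, the link or the data. It is nevertheless a qualitative result. Each cell lies in an orthant and so has probability at most $2^{-d}$, and we have not estimated the radius beyond which the drift takes effect. Like CMW, we do not treat algorithms that also update the covariance parameters.

## Appendix A

The following lemma is used only in Remarks 2 and 3. Its proof is a form of an estimate in Appendix A of CMW.

**Lemma 2.** *Fix $\mu_0\in\,]m_1;m_2[$, and let $Y_0$ have density $f(\cdot\,;\mu_0)$. If $y_i\in\Omega$ is such that $\Pr(Y_0\le y_i)>0$ and $\Pr(Y_0\ge y_i)>0$, then (B) holds. In particular, $Y_i$ satisfies (B) almost surely.*

*Proof.* Let $\mu\le\mu_0$. For $z\in\Omega$ with $z\le y_i$, (1) gives

$$\frac{f(z;\mu)}{f(y_i;\mu)}=e^{(z-y_i)g_c(\mu)+b(z)-b(y_i)}\ge\frac{f(z;\mu_0)}{f(y_i;\mu_0)}.$$

Integrating over these $z$ yields $f(y_i;\mu)\le f(y_i;\mu_0)/\Pr(Y_0\le y_i)$. For $\mu\ge\mu_0$, integrate over $z\ge y_i$ instead. This proves (B).

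The values $y_i$ for which one of the two probabilities vanishes form a null set for the law of $Y_0$. All the densities (1) have the same null sets, so this set is also null for the law of $Y_i$. □
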